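\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Convergence Proof for\\ Distributed Dual Coordinate Ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of training a model on many machines is largely set by the number of communication rounds. For the \textsc{CoCoA} framework, Jaggi et al.\ (2014) bounded this number by a geometric convergence theorem for smooth losses and arbitrary local solvers. We give a short, self-contained proof of that theorem, with the same hypotheses and the same constant. Once a quadratic term is moved from the losses to the regularizer, the central estimate takes a single inequality. The same inequality yields the rate of the local coordinate ascent solver, without any duality argument. It also yields a refined constant which, for every dataset, gives the worst-case number of rounds up to a factor of two.
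\end{abstract}

\section{Introduction}

When training data is spread over several machines, one would like each machine to do as much work as possible before it talks to the others. The \textsc{CoCoA} framework of Jaggi et al.\ \cite{cocoa} does this in the dual: every worker improves its own block of variables by a method of its choice, and the updates are averaged. The main theorem of \cite{cocoa} says that geometric progress on the blocks implies geometric progress on the whole problem.

The difficulty is to show that the gains available on the separate blocks add up to a fixed fraction $\eta$ of the gain available globally. In \cite[Appendix A]{cocoa}, six identities rewrite the sum of the block gains in terms of the global objective. Five further estimates bound it by a proximal problem, restrict that problem to a segment, apply strong concavity with its remainder term, and tune a parameter until the remainder cancels the proximal term.

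In this paper we show that this calculation can be avoided. We write the gain of a step $v$ as $\phi(v)-q(v)$, where $\phi$ is separable and concave, and $q$ is a quadratic form that holds the curvature of \emph{both} the regularizer and the losses. Cutting $v$ into blocks leaves $\phi$ unchanged and multiplies $q$ by at most $1/\eta$. Shrinking $v$ by $\eta$ keeps at least $\eta\phi(v)$ and multiplies $q$ by $\eta^2$. Doing both therefore keeps at least $\eta(\phi(v)-q(v))$, which is the required estimate. No proximal problem appears, and there are no remainder terms to balance.

\paragraph{Related Work.}
We keep the averaging step of \cite{cocoa}, and our comparison point is the one at which their calculation arrives. The splitting of the dual is that of Lin, Lu and Xiao \cite{apcg}. Shrinking a step to compare two quadratic models is a device used by Karimireddy, Stich and Jaggi \cite{newton}. Our contribution is to observe that, after this splitting, the data parameter of \cite{cocoa} becomes a purely multiplicative bound on $q$, so that shrinking alone gives their exact rate. Section~\ref{sec:related} has a fuller comparison.

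\paragraph{Paper Outline.}
Sections~\ref{sec:setup} and~\ref{sec:method} recall the problem and the algorithm. Section~\ref{sec:theory} states the results, and Section~\ref{sec:related} discusses other analyses. The complete proof of the main theorem is Appendix~\ref{app:main}. Appendices~\ref{app:sdca} and~\ref{app:tight} contain two by-products and are not needed for it.

\section{Setup}\label{sec:setup}

Given examples $x_1,\dots,x_n\in\R^d$, convex losses $\ell_i:\R\to\R$ and $\lambda>0$, the learning problem is to minimize $\frac\lambda2\|w\|^2+\frac1n\sum_i\ell_i(w^Tx_i)$ over $w\in\R^d$. We work only with its dual,
\begin{equation}\label{eq:dual}
\max_{\alpha\in\R^n}\ \Big[\,D(\alpha):=-\frac\lambda2\|A\alpha\|^2-\frac1n\sum_{i=1}^n\ell_i^*(-\alpha_i)\,\Big],
\end{equation}
where $A$ has columns $x_i/(\lambda n)$ and $\ell_i^*(a):=\sup_z\,[az-\ell_i(z)]$. The function $D$ is concave and may take the value $-\infty$. We call $\alpha$ \emph{feasible} if $D(\alpha)$ is finite, and write $\alpha^*$ for the maximizer.

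Throughout, the losses are \emph{$(1/\gamma)$-smooth} for some $\gamma>0$. That is, each $\ell_i$ is differentiable and $\ell_i'$ is $(1/\gamma)$-Lipschitz.

\section{Method Description}\label{sec:method}

The indices $1,\dots,n$ are partitioned into $K$ nonempty blocks, one for each worker. The theorem of \cite{cocoa} concerns the averaging form of \textsc{CoCoA} ($\beta_K=1$ in their notation).

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm 1} (\textsc{CoCoA} \cite{cocoa}). Start from a feasible $\alpha^{(0)}$. For $t=1,\dots,T$:
\begin{enumerate}
\item In parallel, each worker $k$ runs a procedure \textsc{LocalDualMethod} at $\alpha^{(t-1)}$ and obtains a possibly random update $\Delta_k\in\R^n$ supported on block $k$.
\item Set $\alpha^{(t)}:=\alpha^{(t-1)}+\frac1K\sum_{k=1}^K\Delta_k$.
\end{enumerate}
\end{minipage}}
\end{center}

A worker sees the other blocks only through $w=A\alpha$, so it communicates just the vector $A\Delta_k$ in each round. The start in \cite{cocoa} is $\alpha^{(0)}=0$. (For an infeasible start the initial error is infinite and there is nothing to prove.)

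The standard local procedure is \textsc{LocalSDCA}. It performs $H$ steps, each of which picks a coordinate of the block uniformly at random and maximizes $D$ in that coordinate.

\paragraph{Notation.}
Block $k$ has size $n_k$, and $\tilde n:=\max_k n_k$. For $v\in\R^n$, the vector $v_{[k]}\in\R^n$ agrees with $v$ on block $k$ and is zero elsewhere. At a feasible point $\alpha$, which will be clear from the context, the \emph{gain} of a step $v$ is
\[
G(v):=D(\alpha+v)-D(\alpha).
\]

\section{Convergence Analysis}\label{sec:theory}

The local suboptimality of $\alpha$ on block $k$ is the largest gain available there,
\[
\varepsilon_{D,k}(\alpha):=\sup_{v\in\R^n}G(v_{[k]}).
\]
A step inside block $k$ lowers $\varepsilon_{D,k}$ by exactly its gain.

\begin{assumption}[Local geometric improvement \cite{cocoa}]\label{asm}
For some $\Theta\in[0,1)$, at every feasible $\alpha$ and on every block $k$, the update of \textsc{LocalDualMethod} satisfies $\E[\varepsilon_{D,k}(\alpha+\Delta_k)]\le\Theta\,\varepsilon_{D,k}(\alpha)$. Equivalently,
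\begin{equation}\label{eq:local}
\E[G(\Delta_k)]\ \ge\ (1-\Theta)\,G(v_{[k]})\qquad\text{for all }v\in\R^n.
\end{equation}
\end{assumption}

The next two statements are Proposition~1 and Theorem~2 of \cite{cocoa}. The second is the main theorem.

\begin{proposition}\label{prop:sdca}
If $\|x_i\|\le1$ for all $i$, then \textsc{LocalSDCA} satisfies Assumption~\ref{asm} with
\[
\Theta=\Big(1-\frac{\lambda n\gamma}{1+\lambda n\gamma}\,\frac1{\tilde n}\Big)^H .
\]
\end{proposition}

\begin{theorem}\label{thm:main}
Let the losses be $(1/\gamma)$-smooth and let Assumption~\ref{asm} hold. The number
\begin{equation}\label{eq:sigma}
\sigma_{\min}:=\max_{v\ne0}\ \lambda^2n^2\,\frac{\sum_{k=1}^K\|Av_{[k]}\|^2-\|Av\|^2}{\|v\|^2}
\end{equation}
is nonnegative, and for every $\sigma\ge\sigma_{\min}$ and every $T$, Algorithm~1 satisfies
\begin{equation}\label{eq:rate}
\E[D(\alpha^*)-D(\alpha^{(T)})]\le
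\Big(1-(1-\Theta)\frac1K\,\frac{\lambda n\gamma}{\sigma+\lambda n\gamma}\Big)^T
\big(D(\alpha^*)-D(\alpha^{(0)})\big).
\end{equation}
\end{theorem}

We derive both from one lemma about the quadratic form
\begin{equation}\label{eq:q}
q(v):=\frac\lambda2\|Av\|^2+\frac\gamma{2n}\|v\|^2 .
\end{equation}

\begin{lemma}[Cut and shrink]\label{lem:shrink}
Let $v=v^1+\dots+v^m$, where the vectors $v^j$ have disjoint supports, and let $\eta\in(0,1]$. At every feasible $\alpha$,
\[
\eta\sum_j q(v^j)\le q(v)\qquad\text{implies}\qquad\sum_jG(\eta v^j)\ge\eta\,G(v).
\]
\end{lemma}

Theorem~\ref{thm:main} comes from cutting $\alpha^*-\alpha$ into blocks. Proposition~\ref{prop:sdca} comes from cutting one block into single coordinates. The lemma also identifies the quantity that governs the rate, namely
\[
\eta_*:=\min_{v\ne0}\ \frac{q(v)}{\sum_kq(v_{[k]})}.
\]

\begin{proposition}\label{prop:tight}
We have $\frac{\lambda n\gamma}{\sigma_{\min}+\lambda n\gamma}\le\eta_*\le1$, and \eqref{eq:rate} remains true with the contraction factor $\rho:=1-(1-\Theta)\eta_*/K$. Conversely, for any data, partition, $\lambda$, $\gamma$ and $\Theta$, there are $(1/\gamma)$-smooth losses with $\alpha^*\neq0$ and a local method satisfying Assumption~\ref{asm} such that, from $\alpha^{(0)}=0$,
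\[
D(\alpha^*)-D(\alpha^{(T)})\ \ge\ \rho^{2T}\big(D(\alpha^*)-D(\alpha^{(0)})\big)\qquad\text{for all }T\ge1.
\]
\end{proposition}

\paragraph{Note:}
The two constants can be far apart. Take $n=K=2$ and unit vectors with $x_1^Tx_2=\frac12$. Then $\sigma_{\min}=\frac12$, so $\frac{\lambda n\gamma}{\sigma_{\min}+\lambda n\gamma}\to0$ as $\lambda\to0$, whereas $\eta_*=\frac{1/2+\lambda n\gamma}{1+\lambda n\gamma}\ge\frac12$.

\section{Related Work}\label{sec:related}

\paragraph{Duality Gap Arguments.}
Later analyses of \textsc{CoCoA} \cite{adding,general} follow the SDCA proof of Shalev-Shwartz and Zhang \cite{sdca} and compare the progress of a round with the duality gap. They give primal guarantees and cover non-smooth losses, which we do not. They do not recover Theorem~\ref{thm:main} at full strength, however. For averaging, the rate in \cite{adding} has the largest squared spectral norm of a local data matrix in place of $\sigma_{\min}$. That quantity is at least $\sigma_{\min}$, and for nonzero data it stays positive when $K=1$ or the blocks are orthogonal, where $\sigma_{\min}=0$. The proof of Proposition~\ref{prop:sdca} in \cite[Appendix B]{cocoa} is also of this type. It builds a primal problem for each block and then adapts \cite{sdca}. Lemma~\ref{lem:shrink} replaces both steps.

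\paragraph{Segment Arguments.}
Restricting a model of the objective to the segment towards the optimum, and then tuning the position on it, is the usual route to linear rates for composite problems. Besides \cite{cocoa}, it is used for block coordinate descent \cite{rt}, for inexact quadratic models \cite{lw} with a distributed application in \cite{lc}, and for subspace correction \cite{jpx}. We do not claim that our one-round estimate is out of reach of these general theories. It can be extracted from \cite[Theorem 3.12]{jpx}, for example, after making our splitting and choosing the norm $\sqrt{2q}$. The point is that none of their machinery is needed.

\paragraph{Splitting and Shrinking.}
Lin, Lu and Xiao \cite{apcg} move the strong convexity of the conjugate losses into the smooth term in order to apply an accelerated coordinate method. The closest relative of Lemma~\ref{lem:shrink} is the comparison of quadratic models with different curvature constants by Karimireddy, Stich and Jaggi \cite{newton}; see also \cite{acm}, and the related monotonicity lemma of \cite{kns}. The analysis in \cite{newton} allows inexact block-diagonal models, with a rate expressed through a two-sided comparison of Hessians. Here a one-sided comparison suffices, and it follows directly from \eqref{eq:sigma}.

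\paragraph{Quadratic Objectives.}
The hypothesis of Lemma~\ref{lem:shrink} is the stable decomposition condition of additive Schwarz theory \cite{xu}. The number $\eta_*$ is the smallest eigenvalue of the Hessian of $q$ after block-diagonal preconditioning. Its role for quadratic objectives is well known \cite{xu,ml}, and the lower bound in Proposition~\ref{prop:tight} is the usual eigenvector example.

\section{Conclusion}

The convergence theorem of \cite{cocoa} follows from averaging and one scaling inequality, and the same inequality analyzes the local solver. The argument uses smoothness of the losses and averaging of the updates. It does not address non-smooth losses or more aggressive aggregation, for which we refer to \cite{adding,general}.

{\small
\begin{thebibliography}{99}
\bibitem{cocoa} M. Jaggi, V. Smith, M. Tak\'a\v{c}, J. Terhorst, S. Krishnan, T. Hofmann, and M. I. Jordan. Communication-efficient distributed dual coordinate ascent. \emph{NIPS}, 2014. arXiv:1409.1458.
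\bibitem{apcg} Q. Lin, Z. Lu, and L. Xiao. An accelerated randomized proximal coordinate gradient method and its application to regularized empirical risk minimization. \emph{SIAM Journal on Optimization}, 25, 2015.
\bibitem{newton} S. P. Karimireddy, S. U. Stich, and M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.
\bibitem{adding} C. Ma, V. Smith, M. Jaggi, M. I. Jordan, P. Richt\'arik, and M. Tak\'a\v{c}. Adding vs.\ averaging in distributed primal-dual optimization. \emph{ICML}, 2015. arXiv:1502.03508.
\bibitem{general} V. Smith, S. Forte, C. Ma, M. Tak\'a\v{c}, M. I. Jordan, and M. Jaggi. CoCoA: A general framework for communication-efficient distributed optimization. arXiv:1611.02189, 2016.
\bibitem{sdca} S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. \emph{JMLR}, 14, 2013.
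\bibitem{rt} P. Richt\'arik and M. Tak\'a\v{c}. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. \emph{Mathematical Programming}, 144, 2014.
\bibitem{lw} C.-p. Lee and S. J. Wright. Inexact successive quadratic approximation for regularized optimization. arXiv:1803.01298, 2018.
\bibitem{lc} C.-p. Lee and K.-W. Chang. Distributed block-diagonal approximation methods for regularized empirical risk minimization. arXiv:1709.03043, 2017.
\bibitem{jpx} B. Jiang, J. Park, and J. Xu. Randomized subspace correction methods for convex optimization. arXiv:2507.01415, 2025.
\bibitem{acm} S. P. Karimireddy, S. U. Stich, and M. Jaggi. Adaptive balancing of gradient and update computation times using global geometry and approximate subproblems. \emph{AISTATS}, PMLR 84:1204--1213, 2018.
\bibitem{kns} H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition. arXiv:1608.04636, 2016.
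\bibitem{xu} J. Xu. Iterative methods by space decomposition and subspace correction. \emph{SIAM Review}, 34, 1992.
\bibitem{ml} C. Mendler-D\"unner and A. Lucchi. Randomized block-diagonal preconditioning for parallel learning. arXiv:2006.13591, 2020.
\end{thebibliography}
}

\appendix

\section{Proof of Theorem~\ref{thm:main} -- Cutting into Blocks}\label{app:main}

Like \cite{cocoa}, we use the textbook fact that $\ell^*(a)-\frac\gamma2a^2$ is convex when $\ell$ is $(1/\gamma)$-smooth.\footnote{For completeness: substituting $z=y+\gamma a$ in the definition of $\ell^*$ gives $\ell^*(a)-\frac\gamma2a^2=\sup_y\,[\,ay+\frac\gamma2a^2-\ell(y+\gamma a)\,]$. The derivative of the bracket in $a$ is $y+\gamma\,(a-\ell'(y+\gamma a))$, which is nondecreasing because $a\mapsto\ell'(y+\gamma a)$ is $1$-Lipschitz. A supremum of convex functions is convex.} By \eqref{eq:dual} and \eqref{eq:q}, it says that
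\[
S(\alpha):=D(\alpha)+q(\alpha)=-\frac1n\sum_{i=1}^n\Big[\ell_i^*(-\alpha_i)-\frac\gamma2\alpha_i^2\Big]
\]
is a sum of concave functions of single coordinates.

\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
Since $q$ is a quadratic form, $G=\phi-q$ with
\[
\phi(v):=S(\alpha+v)-S(\alpha)-\nabla q(\alpha)^Tv .
\]
This is a sum of concave functions of single coordinates, each vanishing at $0$. Hence $\phi$ is additive over disjoint supports, and $\phi(\eta v)\ge\eta\,\phi(v)$. Therefore
\[
\sum_jG(\eta v^j)\ =\ \phi(\eta v)-\eta^2\sum_jq(v^j)\ \ge\ \eta\,\phi(v)-\eta\,q(v)\ =\ \eta\,G(v).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A vector supported on one block makes the quotient in \eqref{eq:sigma} zero, so $\sigma_{\min}\ge0$ and $\eta:=\frac{\lambda n\gamma}{\sigma+\lambda n\gamma}\in(0,1]$. By \eqref{eq:sigma} and $\frac\gamma{2n}\|v\|^2\le q(v)$, every $v$ satisfies
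\begin{equation}\label{eq:cut}
\sum_kq(v_{[k]})\ \le\ q(v)+\frac{\sigma}{2\lambda n^2}\|v\|^2\ \le\ \Big(1+\frac\sigma{\lambda n\gamma}\Big)q(v)\ =\ \frac{q(v)}\eta .
\end{equation}
Condition on the first $t$ rounds, and put $\alpha:=\alpha^{(t)}$ and $v:=\alpha^*-\alpha$. Concavity of $G$, the local guarantee \eqref{eq:local}, and Lemma~\ref{lem:shrink} give, in this order,
\[
\E\Big[G\Big(\frac1K\sum_k\Delta_k\Big)\Big]
\ \ge\ \frac1K\sum_k\E[G(\Delta_k)]
\ \ge\ \frac{1-\Theta}K\sum_kG(\eta v_{[k]})
\ \ge\ \frac{(1-\Theta)\,\eta}K\,G(v).
\]
The left side is the expected increase of $D$ in the next round (so the next iterate is almost surely feasible), and $G(v)=D(\alpha^*)-D(\alpha^{(t)})$. Each round thus multiplies the expected suboptimality by at most $1-(1-\Theta)\eta/K$, which proves \eqref{eq:rate}.
\end{proof}

\section{Proof of Proposition~\ref{prop:sdca} -- Cutting into Coordinates}\label{app:sdca}

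\begin{proof}
Put $\eta:=\frac{\lambda n\gamma}{1+\lambda n\gamma}$, and let $v=\sum_iv_ie_i$ be supported on block $k$, where the $e_i$ are the coordinate vectors of that block. Since $\|Ae_i\|\le\frac1{\lambda n}$,
\[
\sum_iq(v_ie_i)\ \le\ \Big(\frac1{2\lambda n^2}+\frac\gamma{2n}\Big)\|v\|^2\ =\ \frac1\eta\cdot\frac\gamma{2n}\|v\|^2\ \le\ \frac{q(v)}\eta .
\]
Let $\alpha$ be the current inner iterate. Maximizing in coordinate $i$ gains at least $G(\eta v_ie_i)$, so by Lemma~\ref{lem:shrink} the expected gain of one step is at least
\[
\frac1{n_k}\sum_iG(\eta v_ie_i)\ \ge\ \frac\eta{n_k}\,G(v).
\]
Taking the supremum over $v$ shows that it is at least $\frac\eta{n_k}\varepsilon_{D,k}(\alpha)$. Each of the $H$ steps therefore multiplies the expectation of $\varepsilon_{D,k}$ by at most $1-\eta/\tilde n$.
\end{proof}

\section{Proof of Proposition~\ref{prop:tight} -- The Refined Constant $\eta_*$}\label{app:tight}

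\begin{proof}
The lower bound on $\eta_*$ is \eqref{eq:cut}, and a vector supported on one block shows $\eta_*\le1$. The proof of Theorem~\ref{thm:main} uses only $\eta\in(0,1]$ and $\eta\sum_kq(v_{[k]})\le q(v)$, so it applies with $\eta=\eta_*$.

For the converse, write $q(v)=\frac12v^TMv$ with $M:=\lambda A^TA+\frac\gamma nI$, and let $B$ be the block-diagonal part of $M$. Both matrices are positive definite, and $\eta_*=\min_{v\neq0} v^TMv/v^TBv$. Fix a minimizer $v$, so that $Mv=\eta_*Bv$. Take the losses $\ell_i(z):=\frac1{2\gamma}(z-y_i)^2$ with labels $y:=nMv$. Then $\ell_i^*(a)=ay_i+\frac\gamma2a^2$, and
\[
D(\alpha)=v^TM\alpha-q(\alpha)=q(v)-q(v-\alpha),\qquad\text{so }\alpha^*=v .
\]
At any $\alpha$, the best step on block $k$ is $u_{[k]}$, where $u:=B^{-1}M(v-\alpha)$. Let the local method return $\Delta_k:=c\,u_{[k]}$ with $c:=1-\sqrt\Theta$. As $D$ is quadratic, this leaves the fraction $(1-c)^2=\Theta$ of the local suboptimality, so Assumption~\ref{asm} holds.

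A round of Algorithm~1 now multiplies $v-\alpha$ by $I-\frac cKB^{-1}M$. From $\alpha^{(0)}=0$ we obtain $v-\alpha^{(T)}=(1-c\eta_*/K)^T\,v$, and hence
\[
D(\alpha^*)-D(\alpha^{(T)})=(1-c\eta_*/K)^{2T}\big(D(\alpha^*)-D(\alpha^{(0)})\big).
\]
Finally, $c\le1-\Theta$ gives $1-c\eta_*/K\ge\rho\ge0$.
\end{proof}

\end{document}
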